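# Zero Padding Turns Pooling into Flattening at a Sharp Depth in ReLU Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

With circular padding, global average pooling makes a convolutional network shift invariant at every depth. With zero padding, the linear convolutional neural tangent kernel (CNTK) is known to have the same infinite-depth limit under pooling as under flattening. We ask at what depth pooling stops working, and answer this for the ReLU CNTK on images of side $p$ with unit-norm pixels. There is a sharp threshold at

$$D_*=\frac{3p^2}{16\log p}.$$

Above it, the pooling and flattening kernels differ by a constant, up to a stretched-exponentially small error. Below it, shift equivariance holds in a central region whose edge we locate. We then compute the test risk of the interpolating predictor on random binary images shifted by one pixel. At depth $D$ it is $\min\{1,D/D_*\}+o(1)$. For the linear CNTK, the same risk rises only at depths of order $p^3$.

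## 1 Introduction

Global average pooling lets a convolutional network recognize an image at a position where it was never seen. With circular padding this invariance is exact. Practical networks usually use zero padding, which breaks it. Padding acts only at the border, but deep networks carry its effect inward.

Nichani, Radhakrishnan and Uhler [13] observed that the test risk of interpolating convolutional networks eventually increases with depth. To explain this they analyzed the linear CNTK, and found that under zero padding its pooling and flattening versions converge to the same diagonal kernel. This raises a question that the limit alone does not answer: *how deep can a zero-padded network be before pooling becomes equivalent to flattening?*

The receptive field covers the image at depth of order $p$, and the effective receptive field does so at depth of order $p^2$. The spectrum computed in [13] suggests $p^3$. We show that for ReLU networks the answer is none of these. Our contributions are the following.

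1. We prove that beyond depth $(1+\varepsilon)D_*$, the ReLU pooling kernel is the flattening kernel plus a constant, up to a negligible error (Theorem 1).
2. We describe the kernel before this collapse. Equivariance under a shift by $\ell$ pixels is lost within distance $\sqrt{\frac43D\log(\ell p)}$ of the border and preserved farther inside (Theorem 2).
3. We derive the limiting test risk as a function of depth, on a task where padding is the only source of error (Theorem 3). We compare it with the linear CNTK (Proposition 1).

## 2 Related Work

**Depth in Infinite-Width CNNs.** The CNTK was computed in [2]. Deep convolutional kernels with circular padding were studied in [3, 15, 16]. We use the scalar asymptotics of the ReLU correlation map from [3, 16], including the ratio $1/4$ between the deep NTK on distinct and on equal inputs. The closest work to ours is [13], whose zero-padding analysis treats linear networks of fixed image size as $D\to\infty$. We adopt its decomposition of the kernel into diagonals. Its eigenvector argument has no nonlinear counterpart, and we replace it with comparison arguments.

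**Padding and Shift Invariance.** For circular padding, [10] relates pooling to averaging over translations. Experiments show that zero padding lets networks encode absolute position [5, 7] and creates spatial artifacts [1]. On the theoretical side, [6] shows that the standard parametrization lowers the variance and the NTK near the border. To our knowledge, no earlier work determines the depth at which zero padding removes the invariance of a nonlinear network.

**Random Walks and Barriers.** The view of stacked convolutions as a random walk underlies the effective receptive field of [11]. We condition this walk on survival, which is Doob's transform. The barrier in the proof of Theorem 2 is a discrete version of the one introduced by Keller [8] and Osserman [14] for semilinear elliptic equations.

## 3 The Role of Zero Padding in ReLU Networks

We first define the kernels and then state how they change with depth. The proofs are in Appendix A.

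### 3.1 The ReLU CNTK

Let $\nu\in\{1,2\}$, $\Omega=[p]^\nu$ and $N=p^\nu$. An input $x$ assigns a unit vector $x_i$ to each pixel $i\in\Omega$. This covers $\pm1$ images, one-hot sequences and images with normalized color vectors.

The network has $D$ convolutional layers with filters of side 3, stride 1, zero padding and no biases. The weight scaling is the same at every pixel, and $\sqrt2\max(0,\cdot)$ is applied between layers. As in [13], the last layer is flattened or pooled and passed to a fixed random readout.

**The CNTK Limit.** For a matrix indexed by $\Omega\times\Omega$ and extended by zero, let

$$\mathcal A(X)_{ii'}=3^{-\nu}\sum_{q\in\{-1,0,1\}^\nu}X_{i+q,\,i'+q}.$$

This is the operator of [13], normalized. The variance of pixel $i$ in layer $d$ is $h_d(i)=\mathcal A^d(I)_{ii}$. Put

$$g^d_{ii'}=\sqrt{h_d(i)h_d(i')},\qquad \kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$

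For inputs $x,y$, let $\Sigma^0_{ii'}=\langle x_i,y_{i'}\rangle$ and $\Sigma^1=\Gamma^1=\mathcal A(\Sigma^0)$. The CNTK recursion [2, 16], with entrywise operations, is

$$\rho^d=\Sigma^d/g^d,\qquad \Sigma^{d+1}=\mathcal A\big(g^d\kappa(\rho^d)\big),\qquad \Gamma^{d+1}=\Sigma^{d+1}+\mathcal A\big(\kappa'(\rho^d)\Gamma^d\big).\tag{1}$$

Rescaling a kernel does not change its interpolant. We therefore set $H_D=\sum_i h_D(i)$ and

$$K_{\rm flat}(x,y)=\frac1{H_D}\sum_i\Gamma^D_{ii},\qquad K_{\rm pool}(x,y)=\frac1{H_D}\sum_{i,i'}\Gamma^D_{ii'},$$

so that $K_{\rm flat}(x,x)=D$.

The recursion acts separately on each diagonal. For an offset $m$, let $I_m=\Omega\cap(\Omega-m)$. Then

$$G_m(z)=\frac1{H_D}\sum_{i\in I_m}\Gamma^D_{i,i+m}$$

depends only on the vector $z_i=\langle x_i,y_{i+m}\rangle$, $i\in I_m$. We have $K_{\rm flat}=G_0$ and $K_{\rm pool}=\sum_mG_m$.

### 3.2 The Critical Depth

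Write

$$D_\ell=\frac{3p^2}{16\log(\ell p)},\qquad D_*=D_1.$$

Just beyond $D_*$, every nonzero offset forgets the inputs.

**Theorem 1.** *Fix $0<\varepsilon\le1$. For all sufficiently large $p$ and all $D\ge(1+\varepsilon)D_*$,*

$$\sum_{m\ne0}\ \sup_{z,z'}|G_m(z)-G_m(z')|\le\exp\big(-p^{\varepsilon/9}D/D_*\big).$$

*Hence there is a number $b=b(p,D)$ such that the same bound holds for $\sup_{x,y}|K_{\rm pool}(x,y)-K_{\rm flat}(x,y)-b|$.*

An additive constant changes neither feature-space distances nor regression with an unpenalized intercept. Beyond $D_*$, pooling therefore adds essentially nothing to flattening.

We next describe smaller depths. Let $T$ be the cyclic shift $(Ty)_i=y_{i+e_1}$. Under circular padding, the kernel satisfies the equivariance identity $\Gamma^D_{i,i+\ell e_1}(x,y)=\Gamma^D_{ii}(x,T^\ell y)$. For $j\in[p]$, let

$$k(j)=\min(j,p+1-j),\qquad s(j)=2k(j)/p.$$

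Thus $s$ is about $0$ at the border and about $1$ at the center.

**Theorem 2.** *Fix $0<\varepsilon\le1$. Let $1\le\ell=o(p)$, $D\le2D_\ell$ and $\tau=D/D_\ell$. As $p\to\infty$, uniformly in $D$, in the inputs and in $i\in I_{\ell e_1}$,*

$$\Gamma^D_{i,i+\ell e_1}(x,y)=\begin{cases}\Gamma^D_{ii}(x,T^\ell y)+o(D)&\text{if }s(i_1)\ge\sqrt\tau+\varepsilon,\\[2pt] o(D)&\text{if }s(i_1)\le\sqrt\tau-\varepsilon.\end{cases}$$

To leading order, zero padding crops this diagonal to a central fraction $(1-\sqrt\tau)_+$ of the image. Since $D_*/2\le D_\ell\le D_*$, all these shifts are lost within a factor of two in depth.

**Remarks.** The following intuition explains the constant. The variance $h_d$ is the survival probability of a random walk killed at the border. At distance $k$ from the border, the walk exits at rate $\lambda\approx D^{-1}e^{-3k^2/4D}$.

Two neighboring pixels weight their inputs slightly differently, which lowers their correlation by about $\lambda^2$ per layer. The ReLU shrinks a correlation deficit $u$ by about $u^{3/2}$ per layer. The two effects balance at $u\approx\lambda^{4/3}$, where the input is forgotten at rate $\sqrt u$. This rate exceeds $1/D$ roughly when $e^{-3k^2/4D}>1/p$. Setting $k=p/2$ gives $D_*$.

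## 4 Test Risk under a One-Pixel Shift

Let $x^1,\dots,x^n$ be independent and uniform in $\{\pm1\}^\Omega$, with fixed labels $Y\in\{\pm1\}^n$ that sum to zero. The test images are $\tilde x^\alpha=T^{-1}x^\alpha$, with the same labels. Let $\hat f$ be the ridgeless kernel regression predictor, and define

$$\mathcal R=\frac1n\sum_{\alpha=1}^n\big(\hat f(\tilde x^\alpha)-Y_\alpha\big)^2.$$

With pooling and circular padding, $\mathcal R=0$ at every depth at which the kernel interpolates. The zero predictor has $\mathcal R=1$.

**Theorem 3.** *Let $p\to\infty$ with $n\le p$ and $D\ge n\sqrt N\log^{17}p$. With probability tending to one, the Gram matrix of the zero-padded ReLU kernel $K_{\rm pool}$ is invertible, and*

$$\mathcal R=\min\Big\{1,\ \frac{16\,D\log p}{3p^2}\Big\}+o(1).$$

*For $K_{\rm flat}$, the same assumptions give $\mathcal R=1+o(1)$.*

For $n\le p^{0.9}$ the lower bound on $D$ is $o(D_*)$, so the theorem covers the whole rise of the risk from 0 to 1.

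The proof also shows that Theorem 1 is sharp. If $D/D_*\to\tau\in(0,1)$, then $K_{\rm pool}-K_{\rm flat}$ varies over input pairs by at least $\frac34(1-\sqrt\tau-o(1))D$.

Linear networks lose their invariance much later, and without a threshold.

**Proposition 1.** *Consider the zero-padded linear CNTK with pooling. If $n=o(\sqrt N)$ and $D/p^3\to\sigma\in(0,\infty)$, then $\mathcal R\to(1-e^{-2\pi^2\sigma/3})^2$ in probability.*

**Remarks.** The linear model of [13] correctly predicts that pooling degenerates to flattening. It overestimates the depth at which this happens in ReLU networks by a factor of order $p\log p$.

## 5 Discussion

We showed that zero padding removes the benefit of pooling at a sharp depth, and that the loss proceeds inward from the border. This gives an exact law for the increasing part of a risk curve of a nonlinear interpolating network. We make no claim about the decreasing part.

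Our results are asymptotic in $p$ with logarithmic scales, and we report no experiments. In particular, $D_*$ should not be read as a numerical prediction for small images. We use unit-norm pixels to make the variance independent of the input. We also take the width to infinity first, whereas finite networks can deviate from their CNTK when depth is comparable to width [12]. It would be interesting to know how biases, residual connections and varying pixel norms move the threshold.

## A Proofs

Throughout, $p$ is large, and $c,C$ are positive constants that may depend on $\varepsilon$. Inequalities between functions are pointwise.

### A.1 Preliminaries

**The ReLU map.** Let $f(u)=1-\kappa(1-u)$ on $[0,2]$, and let $f=1$ on $[2,\infty)$. On $[0,2]$ we have $f'(u)=1-\arccos(1-u)/\pi$. Thus $f$ is concave, nondecreasing and 1-Lipschitz, with $f(0)=0$. In particular $|f(u)-f(v)|\le f(|u-v|)$.

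For $u,v\in[0,2]$, we have $\arccos(1-u)\ge\sqrt{2u}$ and $|\arccos(1-u)-\arccos(1-v)|\le\pi\sqrt{|u-v|/2}$. These give

$$f'(u)\le1-\tfrac13\sqrt u,\qquad u-\tfrac12u^{3/2}\le f(u)\le u-\tfrac14u^{3/2},\qquad |f'(u)-f'(v)|\le\sqrt{|u-v|}.\tag{2}$$

Let $a_1=2$ and $a_{d+1}=f(a_d)$. The expansion $f(u)=u-\frac{2\sqrt2}{3\pi}u^{3/2}+O(u^{5/2})$ gives $a_{d+1}^{-1/2}=a_d^{-1/2}+\frac{\sqrt2}{3\pi}+O(a_d^{1/2})$. Hence, as in [3, 16],

$$a_d\sim\frac{9\pi^2}{2d^2},\qquad f'(a_d)=1-\frac3d+O\Big(\frac{\log d}{d^2}\Big).\tag{3}$$

**The killed walk.** Let $W_d$ be the walk with steps uniform on $\{-1,0,1\}$. Let $h_d(j)$ be the probability that $j+W$ stays in $[p]$ through time $d$. The variance at pixel $i$ is the product of these probabilities over the coordinates of $i$. Put

$$\psi_d=h_d-h_{d+1},\qquad \lambda_d=\psi_d/h_d.$$

For $j\in[p]$,

$$h_d(j-1)-2h_d(j)+h_d(j+1)=-3\psi_d(j)\le0.\tag{4}$$

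So $h_d$ is concave and symmetric on $\{0,\dots,p+1\}$, and vanishes at both ends. We use four standard facts.

- *Local limit theorem* [9, Theorem 2.3.11]. For $|k|\le cd$,
$$\mathbb P(W_d=k)=(4\pi d/3)^{-1/2}\exp\Big(-\frac{3k^2}{4d}+O\big(d^{-1/2}+|k|^3d^{-2}\big)\Big).$$
Also $\mathbb P(W_d=k)\le C/\sqrt d$ for all $k$.
- *Hitting time theorem* [4]. Started at $k\ge1$, the walk first hits $0$ at time $d$ with probability $\frac kd\mathbb P(W_d=k)$.
- *Reflection.* It avoids $0$ through time $d$ with probability $\mathbb P(-k<W_d\le k)\asymp\min(1,k/\sqrt d)$.
- *Hoeffding's maximal inequality.* $\mathbb P(\max_{r\le d}|W_r|\ge k)\le2e^{-k^2/2d}$.

If $d\le p^2/\log p$, the last fact gives $h_d(j)\to1$ whenever $k(j)\ge cp$. Concavity then gives $h_d\ge1/p$ on $[p]$.

**The recursion on one diagonal.** Fix $m$. For $i\in I_m$, write

$$g_d(i)=g^d_{i,i+m},\qquad u_d(i)=1-\rho^d_{i,i+m},\qquad t_d(i)=\Gamma^d_{i,i+m}/g_d(i),\qquad u_0=1-z.$$

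Let $\pi_d(i,q)=3^{-\nu}h_d(i+q)/h_{d+1}(i)$, which is a probability distribution in $q$. Define

$$Q_d(i,i+q)=\sqrt{\pi_d(i,q)\,\pi_d(i+m,q)}=3^{-\nu}\frac{g_d(i+q)}{g_{d+1}(i)},$$

$$\eta_d(i)=1-(Q_d\mathbf 1)(i)=\tfrac12\sum_q\Big(\sqrt{\pi_d(i,q)}-\sqrt{\pi_d(i+m,q)}\Big)^2.$$

Then (1) becomes $u_1=\eta_0+Q_0u_0$, $t_1=1-u_1$ and, for $d\ge1$,

$$u_{d+1}=\eta_d+Q_df(u_d),\qquad t_{d+1}=1-u_{d+1}+Q_d\big(f'(u_d)t_d\big).\tag{5}$$

We have $0\le u_d\le2$ and $|t_d|\le d$, with $u_d\le1$ for $d\ge2$. Moreover $G_m=H_D^{-1}\sum_i g_D(i)t_D(i)$, and $\sum_i g_D(i)\le H_D$ by Cauchy–Schwarz. If $m=0$, then $\eta_d=0$ and $u_d\le a_d$.

The matrix $Q_d$ is a tensor product of one-dimensional substochastic matrices. It defines a *backward chain*, which moves from $(d+1,i)$ to $(d,i')$ with probability $Q_d(i,i')$ and dies with probability $\eta_d(i)$.

The factors $g_d\le1$ telescope along paths. So the probability that the chain from $(d,i)$ moves its first coordinate by $k$ or more within $M$ steps is at most

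$$\frac{2e^{-k^2/2M}}{\sqrt{h_d(i_1)\,h_d(i_1+m_1)}}.\tag{6}$$

**Lemma 1.** *Let $p^2/\log^2p\le d\le p^2/\log p$, $j\in[p]$ and $k=k(j)$. Then*

$$\lambda_d(j)\ge p^{-2}e^{-3k^2/4d},\qquad \psi_d(j)\le Cp^{-2}(\log p)^3e^{-3k^2/4d}.$$

*Proof.* By symmetry take $j=k$. Let $\phi(r)=\frac r{d+1}\mathbb P(W_{d+1}=r)$. The local limit theorem gives $\phi(r)\asymp rd^{-3/2}e^{-3r^2/4d}$ for $1\le r\le2p+1$. Since $\psi_d(k)$ is the probability of exiting at time $d+1$,

$$\phi(k)-\phi(2p+2-k)\le\psi_d(k)\le\phi(k)+\phi(p+1-k).$$

For the lower bound, take a path that visits $p+1$ before first hitting $0$ at time $d+1$. Reflecting it up to its first visit to $p+1$ maps it injectively to a path counted by $\phi(2p+2-k)$.

The upper bound gives the second claim. Since $k\le(p+1)/2$,

$$\phi(2p+2-k)/\phi(k)\le Cp\,e^{-3p^2/2d}\le Cp^{-1/2}.$$

Together with $h_d(k)\le Ck/\sqrt d$, this gives $\lambda_d(k)\ge cd^{-1}e^{-3k^2/4d}$, and hence the first claim. ∎

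**Lemma 2.** *If $m_1=\ell\ge1$ and $\Lambda=\sum_{j=i_1+1}^{i_1+\ell}\lambda_d(j)$, then $\eta_d(i)\ge c\min(1,\Lambda)^2$.*

*Proof.* Since $1-\eta_d$ is a product over coordinates of factors at most 1, we may assume $\nu=1$. Let $\beta_j=h_d(j+1)/h_d(j)=\pi_d(j,1)/\pi_d(j,0)$. By AM–GM and (4),

$$\beta_j/\beta_{j-1}\le\big(1-\tfrac32\lambda_d(j)\big)^2\le e^{-3\lambda_d(j)}.$$

Thus $\beta_{i+\ell}\le e^{-3\Lambda}\beta_i$. Concavity gives $\beta_i\ge\frac12$, since $i<p$. Because $\pi_d(j,0)\ge\frac13$, the number $\sqrt{\beta_j}$ is a Lipschitz function of the vector $\sqrt{\pi_d(j,\cdot)}$. Therefore

$$C\sqrt{\eta_d(i)}\ge\sqrt{\beta_i}-\sqrt{\beta_{i+\ell}}\ge(1-e^{-3\Lambda/2})/\sqrt2.\qquad∎$$

**Lemma 3.** *Let $F\subset I_m$ and $1\le M<d$. Suppose $\eta_r\ge M^{-3}$ on $F$ for $d-M\le r<d$. Then for all inputs $u_d(i)\ge\frac1{4M^2}-\chi$, where $\chi$ is the probability that the backward chain from $(d,i)$ visits $I_m\setminus F$ within $M$ steps.*

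*Proof.* Let $\chi_r(i)$ be the probability that the chain from $(r,i)$ visits $I_m\setminus F$ at some depth in $[d-M,r]$. Let $b_r=(r-d+M)/(4M^3)$. We show by induction that $u_r\ge b_r-\chi_r$. This is clear for $r=d-M$, and it is clear outside $F$. On $F$, (5) and (2) give

$$u_{r+1}\ge f(b_r)+\eta_r\big(1-f(b_r)\big)-\chi_{r+1}\ge b_r-\frac1{16M^3}+\frac3{4M^3}-\chi_{r+1}\ge b_{r+1}-\chi_{r+1}.\qquad∎$$

### A.2 Proof of Theorem 1

Let $d_0=\lceil(1+\varepsilon/3)D_*\rceil$. For every $j$ we have $3k(j)^2/4d_0\le(1-\varepsilon/5)\log p$. Lemma 1 gives

$$h_{d_0+1}\le(1-p^{-3+\varepsilon/5})\,h_{d_0}.$$

The transition operator of the killed walk preserves this inequality. Hence $\lambda_d\ge p^{-3+\varepsilon/5}$ for all $d\ge d_0$.

Fix $m\ne0$. By symmetry we may assume $m_1\ge1$. Let $M=\lceil p^{2-\varepsilon/8}\rceil$. Lemma 2 gives $\eta_d\ge M^{-3}$ on $I_m$ for $d\ge d_0$. Lemma 3 with $F=I_m$ then gives $u_d\ge1/(4M^2)$ for $d\ge d_1:=d_0+M$. By (2), $f'\le1-\gamma$ on $[1/(4M^2),2]$, where $\gamma=1/(6M)$.

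Let $(u,t)$ and $(u',t')$ solve (5) for two inputs. In the supremum norm, for $d\ge d_1$,

$$\|u_d-u_d'\|\le2(1-\gamma)^{d-d_1},$$

$$\|t_{d+1}-t_{d+1}'\|\le(1-\gamma)\|t_d-t_d'\|+\|u_{d+1}-u_{d+1}'\|+d\,\|u_d-u_d'\|^{1/2}.$$

Summing gives $\|t_D-t_D'\|\le CD^2(1-\gamma)^{(D-d_1)/2}$.

We have $d_1\le(1+\varepsilon/2)D_*$, so $D-d_1\ge\varepsilon D/4$. There are at most $4N$ offsets. The sum in the theorem is therefore at most

$$CND^2e^{-\varepsilon D/(48M)}.$$

Since $D_*/M\ge cp^{\varepsilon/8}/\log p$, this is at most $\exp(-p^{\varepsilon/9}D/D_*)$ for large $p$, uniformly in $D$. ∎

### A.3 Proof of Theorem 2

Let $m=\ell e_1$. For $r=1,\dots,4$, define

$$B_r=\{j:s(j)\ge\sqrt\tau+r\varepsilon/4\},\qquad F_r=\{j:s(j)\le\sqrt\tau-r\varepsilon/4\}.$$

We say that a pixel lies in one of these sets if its first coordinate does. The set $B_{r+1}$ is at distance at least $\varepsilon p/8$ from $[p]\setminus B_r$, and likewise for the sets $F_r$. Note that

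$$\frac{3k(j)^2}{4D}=\frac{s(j)^2}{\tau}\log(\ell p).\tag{7}$$

**Pixels in $F_4$.** If there are such pixels, then $\tau\ge\varepsilon^2$. Let $M=\lceil p^{2-\varepsilon/16}\rceil$ and $M'=M\lceil\log^2p\rceil=o(D)$.

For $D-2M'\le d\le D$ and $j\in F_1$, (7) gives $3k(j)^2/4d\le(1-\varepsilon/8)\log(\ell p)$. Lemma 1 yields $\ell\lambda_d(j)\ge p^{-3+\varepsilon/8}$. Since $\ell=o(p)$, Lemma 2 gives $\eta_d\ge M^{-3}$ on $F_2$.

By (6), the chain moves by $\varepsilon p/8$ within $M'$ steps with probability smaller than any power of $1/p$. Lemma 3 therefore gives $u_d\ge1/(9M^2)$ on $F_3$ for $D-M'\le d\le D$. There $f'(u_d)\le1-1/(9M)$.

Unroll (5) from $i\in F_4$ for $M'$ steps, stopping if the chain leaves $F_3$. This gives

$$|\Gamma^D_{i,i+m}|\le|t_D(i)|\le9M+D\Big(1-\frac1{9M}\Big)^{M'}+o(D)=o(D).$$

**Pixels in $B_4$.** Let $u^0_d,t^0_d,Q^0_d$ denote the quantities for offset $0$ and inputs $(x,T^\ell y)$. Then $u_0=u_0^0$ on $I_m$.

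*Step 1: the coefficients are close.* Let $\bar\psi_d=\max_{B_1}\psi_d$. On $B_1$ we have $s^2/\tau\ge1+\varepsilon/4$. If $p^2/\log^2p\le d\le D$, then Lemma 1 and (7) give $\ell\bar\psi_d\le p^{-3}$. For smaller $d$, Hoeffding's inequality gives the stronger bound $\bar\psi_d\le e^{-c\log^2p}$.

By (4) and symmetry, the increments of $h_d$ on $B_1$ have size at most $3p\bar\psi_d$. Also $h_{d+1}\ge\frac12$ there. In one dimension,

$$\pi_d(j,q)-\frac13=\frac{h_d(j+q)-h_d(j)+\psi_d(j)}{3h_{d+1}(j)}.$$

The numerator is $O(p\bar\psi_d)$. When $j$ increases by one, the numerator changes by $O(\bar\psi_d)$ and the denominator by $O(p\bar\psi_d)$. Since $p^2\bar\psi_d\le1$, for $j\in B_2$ we obtain

$$\pi_d(j,q)=\tfrac13+O(p^{-2}),\qquad \pi_d(j+\ell,q)-\pi_d(j,q)=O(\ell\bar\psi_d).$$

Hence, on $B_2$, we have $\eta_d\le C(\ell\bar\psi_d)^2$, and the entries of $Q_d-Q_d^0$ are $O(\ell\bar\psi_d)$.

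*Step 2: a barrier.* Let $\xi_d(j)=\max_{i:\,i_1=j}|u_d(i)-u_d^0(i)|\le2$. Subtracting the two recursions and using $u^0_d\le a_d$, we get, for $j\in B_2$ and $d\ge1$,

$$\xi_{d+1}(j)\le\sigma_d+\frac{1+C_0p^{-2}}3\sum_{q=-1}^1f\big(\xi_d(j+q)\big),\qquad \sigma_d=C(\ell\bar\psi_d)^2+C\ell\bar\psi_d\,a_{d+1}.\tag{8}$$

Likewise $\xi_1\le\sigma_0$ on $B_2$. By Step 1 and (3),

$$\sum_{d<D}\sigma_d\le CDp^{-6}+Cp^{-5}\log^2p+o(p^{-4})\le p^{-4}.$$

Define $E_0=0$ and $E_{d+1}=(1+C_0p^{-2})E_d+\sigma_d$. Then $E_d\le2p^{-4}$ for $d\le D$.

Write $B_2=\{j:j_-<j<j_+\}$ with integers $j_\pm$, and set

$$w(j)=A\big[(j-j_-)^{-4}+(j_+-j)^{-4}\big],\qquad \delta=\min(j-j_-,\,j_+-j)\le p,$$

where $A$ is a large constant. We claim that $\xi_d\le w+E_d$ on $B_2$ for $1\le d\le D$.

The claim holds for $d=1$, and it holds wherever $w\ge2$. Where $w(j)<2$, we have $\delta\ge2$, and the average of $w$ over $j-1,j,j+1$ is at most $(1+C\delta^{-2})w(j)$. Insert the induction hypothesis in (8). Jensen's inequality, the Lipschitz bound on $f$ and (2) give

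$$\xi_{d+1}(j)\le E_{d+1}+w(j)+C\delta^{-2}w(j)-\tfrac14w(j)^{3/2},$$

with $C$ independent of $A$. Since $\sqrt{w(j)}\ge\sqrt A\,\delta^{-2}$, the last two terms have nonpositive sum when $A$ is large. This proves the claim. In particular $\xi_d\le Cp^{-4}$ on $B_3$ and at its neighbors.

*Step 3: the tangent kernel.* By (2), $|f'(u_d)-f'(u_d^0)|\le Cp^{-2}$ at those pixels. Hence, on $B_3$, we have $|t_1-t_1^0|\le Cp^{-4}$ and

$$|t_{d+1}-t^0_{d+1}|\le Q_d^0|t_d-t_d^0|+Cdp^{-2}.$$

By (6), the offset-zero chain from $(D,i)$ with $i\in B_4$ leaves $B_3$ with probability $o(1)$. Therefore

$$|t_D(i)-t_D^0(i)|\le CD^2p^{-2}+o(D)=o(D).$$

Finally $g_D(i)=(1+o(1))h_D(i)$, because $h_D(i_1)$ and $h_D(i_1+\ell)$ both tend to 1. ∎

### A.4 Proof of Theorem 3

Let $L=\lceil\log^3p\rceil$, so that $D/L\to\infty$. Call $z\in\{\pm1\}^{I_m}$ *mixed* if $Q_{L-1}\cdots Q_0z\le\frac12$ everywhere.

**Lemma 4.** *Let $z,z'$ be mixed.*

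*(a) If $m=0$, then $t_D=D/4+o(D)$ uniformly.*

*(b) For every $m$, $|G_m(z)-G_m(z')|\le CL^5N^{-1}\,\#\{i:z_i\ne z_i'\}$.*

*Proof.* Let $v_d=1-Q_{d-1}\cdots Q_0z\in[0,2]$. Then $v_1=u_1$ and $v_{d+1}=\eta_d+Q_dv_d$. Concavity gives $f(a_dv_d/2)\ge a_{d+1}v_d/2$, so $u_d\ge a_dv_d/2$ by induction. Thus $u_L\ge a_L/4\ge a_{3L}$ by (3), and (5) gives

$$u_d\ge a_{d+2L}\qquad(d\ge L).\tag{9}$$

(a) Unrolling (5) along the backward chain gives

$$t_D=\sum_{d=1}^D\mathbb E\Big[(1-u_d)\prod_{r=d}^{D-1}f'(u_r)\Big].$$

Every term has absolute value at most 1. By (3), (9) and $u_r\le a_r$, the $d$th term is $(d/D)^3+o(1)$ when $d/D$ is bounded away from zero. The sum is therefore $D/4+o(D)$.

(b) Let $\Delta_L(i)$ be the indicator that $z$ and $z'$ differ within $\ell^\infty$-distance $L$ of $i$, and let $\Delta_{d+1}=Q_d\Delta_d$. Put

$$\omega_d=\prod_{r=L}^{d-1}f'(a_{r+2L})\le C(L/d)^3.$$

At depth $L$ we have $|u_L-u_L'|\le\Delta_L$ and $|t_L-t_L'|\le2L\Delta_L$. By (9), $|u_d-u_d'|\le\omega_d\Delta_d$ for $d\ge L$. Since $|f''|\le Cd$ on $[a_{d+2L},1]$,

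$$|t_{d+1}-t_{d+1}'|\le f'(a_{d+2L})\,Q_d|t_d-t_d'|+Cd^2\omega_{d+1}\Delta_{d+1}.$$

By induction, $|t_d-t_d'|\le Cd^3\omega_d\Delta_d\le CL^3\Delta_d$.

The factors $g_d$ telescope, and the walk killed outside $I_m$ has a symmetric transition matrix. Hence

$$\sum_ig_D(i)\Delta_D(i)\le\sum_ih_{D-L}(i)\Delta_L(i).$$

Concavity gives $\max_i h_d(i)\le4H_d/N$. In one dimension, $H_d-H_{d+1}=\frac23h_d(1)\le\frac2{3p}H_d$. So $H_{D-L}\le2H_D$ for both values of $\nu$. Finally $\sum_i\Delta_L(i)\le(2L+1)^2\,\#\{i:z_i\ne z_i'\}$, which proves (b). ∎

**Concentration of each diagonal.** We first check that $G_m\ge0$ for $D\ge3$. We have $\rho\kappa'(\rho)\ge-1/\pi$, so $t_2\ge-1/\pi$. Also $1-f(u_2)\ge\kappa(0)=1/\pi$. Thus $t_3=Q_2\big(1-f(u_2)+f'(u_2)t_2\big)\ge0$, and (5) preserves this sign.

Next, in one dimension, the entries in row $i$ of $Q_{L-1}\cdots Q_0$ are at most

$$\frac C{\sqrt L}\cdot\frac{g_{\lfloor L/2\rfloor}(i)}{g_L(i)}\le\frac{C'}{\sqrt L}.$$

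For the first bound, require survival during the first $\lfloor L/2\rfloor$ steps and apply the local bound to the remaining steps. For the second, use $h_d(j)\asymp\min(1,k(j)/\sqrt d)$ for $1\le d\le L$.

Thus, for either $\nu$, each row has total mass at most 1 and gives mass at most $C/\sqrt L$ to each slice $\{i:i_1=j\}$. For uniform $z$, Hoeffding's inequality gives $Q_{L-1}\cdots Q_0z\le\frac14$ except with probability $Ne^{-c\sqrt L}$. In that case $z$ is mixed, and it remains mixed after any change on one slice.

Extend $G_m$ from the mixed vectors to the whole cube by

$$\widetilde G_m(z)=\min_{z'\text{ mixed}}\big[G_m(z')+CL^5N^{-1}\#\{i:z_i\ne z_i'\}\big]\ge0,$$

and let $\bar G_m=\mathbb E\,\widetilde G_m\ge0$. Changing one coordinate changes $\widetilde G_m$ by at most $CL^5/N$. By McDiarmid's inequality,

$$|G_m(z)-\bar G_m|\le CN^{-1/2}\log^{16}p,\tag{10}$$

except with probability smaller than any power of $1/p$. A slice has $N/p\le\sqrt N$ pixels. By Lemma 4(b), (10) then also holds for every modification of $z$ on one slice.

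**The kernel matrices.** For pairs formed from different training images, $z$ is uniform at every offset.

For $(x^\alpha,x^\alpha)$, we have $z=\mathbf 1$ at offset $0$. At every other offset $z$ is uniform, because the edges $\{i,i+m\}$ form a forest.

For $(x^\alpha,\tilde x^\alpha)$, we have $z=\mathbf 1$ at offset $e_1$. If the wrapped slice of $\tilde x^\alpha$ is replaced by fresh signs, the forest argument applies at every other offset. So at those offsets $z$ is a uniform vector modified on at most one slice.

Let $\mathbf K$ be the training Gram matrix, $\widetilde{\mathbf K}$ the test–train matrix, and $J$ the all-ones matrix. A union bound in (10) shows that, with probability tending to one,

$$\mathbf K=\bar bJ+\mu_0I+Z,\qquad \widetilde{\mathbf K}=\bar bJ+\mu_1I+\widetilde Z.$$

Here $\bar b=\sum_m\bar G_m\ge0$, and

$$\mu_0=G_0(\mathbf 1)-\bar G_0,\qquad \mu_1=G_{e_1}(\mathbf 1)-\bar G_{e_1},\qquad \|Z\|,\|\widetilde Z\|\le Cn\sqrt N\log^{16}p=o(D).$$

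Since $G_0(\mathbf 1)=D$, Lemma 4(a) gives $\mu_0=\frac34D+o(D)$.

Let $\tau=D/D_*$. If $\tau\ge2$, Theorem 1 and (10) give $\mu_1=o(D)$.

If $\tau\le2$, then $h_D(i)\to1$ at all but $o(N)$ pixels. Choose $z\in\{\pm1\}^\Omega$ that is mixed for offset $0$ and whose restriction to $I_{e_1}$ satisfies (10). Apply Theorem 2 with $\ell=1$ to the input pairs $(\mathbf 1,\mathbf 1)$ and $(z,\mathbf 1)$, sum over pixels, and let $\varepsilon\to0$. This gives

$$G_{e_1}(\mathbf 1)=D(1-\sqrt\tau)_++o(D),\qquad \bar G_{e_1}=\tfrac14D(1-\sqrt\tau)_++o(D).$$

In both cases $\mu_1/\mu_0=(1-\sqrt\tau)_++o(1)$.

**The risk.** Since $\bar b\ge0$, the matrix $\mathbf K$ is invertible and $\|\mathbf K^{-1}\|=O(1/D)$. Since $JY=0$,

$$\mathbf K^{-1}Y=(Y-\mathbf K^{-1}ZY)/\mu_0.$$

The vector of test predictions is therefore

$$\widetilde{\mathbf K}\mathbf K^{-1}Y=Y+\big((\mu_1-\mu_0)I+\widetilde Z-Z\big)\mathbf K^{-1}Y=\frac{\mu_1}{\mu_0}Y+o(\|Y\|).$$

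Hence $\mathcal R=(1-\mu_1/\mu_0)^2+o(1)=\min(1,\tau)+o(1)$.

For $K_{\rm flat}$ only the offset $0$ is present, and the same argument applies with $\mu_1=0$. Finally, the values of $K_{\rm pool}-K_{\rm flat}$ at $(x^1,\tilde x^1)$ and at $(x^1,x^2)$ differ by $\mu_1+o(D)$. This is the sharpness claim of Section 4. ∎

### A.5 Proof of Proposition 1

By [13, Theorem 1], the kernel is a multiple of $x^\top\Theta y$ with $\Theta=\mathcal A^D(J)$. First let $\nu=1$. The diagonal of $\Theta$ at offset $m$ is $P_{p-|m|}^D\mathbf 1$, where $P_q$ is the $q\times q$ tridiagonal matrix with entries $\frac13$.

The largest eigenvalue of $P_q$ is $\zeta_q=\frac13\big(1+2\cos\frac\pi{q+1}\big)$. It has a sine eigenvector, and the spectral gap is of order $q^{-2}$. Hence, for $q\in\{p-1,p\}$,

$$V_q:=\mathbf 1^\top P_q^D\mathbf 1\sim\frac{8p}{\pi^2}\,\zeta_q^D.$$

Since $\zeta_{q+1}-\zeta_q\sim2\pi^2/(3q^3)$, we have $V_{p-1}/V_p\to e^{-2\pi^2\sigma/3}$ and $\zeta_{p-|m|}\le\zeta_pe^{-c|m|/p^3}$. The second fact gives

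$$\|\Theta\|_F^2\le p\sum_m\zeta_{p-|m|}^{2D}\le C_\sigma V_p^2/p.$$

Divide the kernel by $\operatorname{Tr}\Theta=V_p$. Then

$$\mathbb E\,\mathbf K=I,\qquad \mathbb E\,\widetilde{\mathbf K}=\frac{V_{p-1}+3^{-D}}{V_p}\,I.$$

Each entry is a bilinear or quadratic form in independent signs, with variance at most $2\|\Theta\|_F^2/(\operatorname{Tr}\Theta)^2=O(1/N)$. For $\nu=2$, the matrix $\Theta$ is the tensor square of the one-dimensional matrix, so the normalized kernel has the same means and again has variances $O(1/N)$.

Both matrices thus deviate from their means by $O(n/\sqrt N)=o(1)$ in operator norm, in probability. The test predictions are $e^{-2\pi^2\sigma/3}Y+o(\|Y\|)$, which gives the stated risk. ∎
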